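# Resilient Consensus via Redundant Coverage: $k$-Fold Coverage of a Connected Environment Makes Large Teams $k$-Robust

Claude

*Autonomous unpublished manuscript*

**Abstract.** W-MSR consensus lets a robot team agree in the presence of non-cooperative members using only local information. It requires a *robust* communication graph, a property that is much stronger than connectivity and is coNP-complete to check. Saulnier, Zhou, Pappas and Kumar showed that planar Voronoi neighbor graphs are robust enough to reject one non-cooperative robot. In this paper, we prove a general principle behind that result. If the nonempty closed regions of $N$ robots cover a connected environment $k$ times, and robots whose regions meet communicate, then the graph is $k$-robust whenever $N\ge 2k(1+\ln k)$. The shapes of the regions and the dimension are arbitrary. The level $k$ cannot be raised, and a size condition of order $k\log k$ is necessary. For large teams in general position in the plane, it follows that the order-$k$ Voronoi graph, which has at most $3kN$ edges, is $(k+1)$-robust. We also find the least Voronoi order at which large teams running W-MSR tolerate $F$ neighbors per robot that forge both values and positions. It is $2F+1$ in general geodesic environments and $2F$ for non-collinear teams in the plane.

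## I. Introduction

Distributed estimation, formation control and mapping all depend on robots agreeing on shared quantities. Linear consensus provides this agreement, but one robot that ignores the protocol can steer the whole team. The Weighted-Mean Subsequence Reduced (W-MSR) algorithm of LeBlanc *et al.* [1] removes this weakness by having each robot discard the most extreme values it receives. Its guarantees depend on a graph property called robustness. Robustness is coNP-complete to verify and does not follow from connectivity: two large cliques joined by a perfect matching are highly connected but only 1-robust, and this graph can arise from limited-range communication in the plane [2].

Earlier work has therefore looked for graphs that are robust by construction. Examples include graphs grown from a dense core [1], [3], [4], circulant graphs [5], and lattice formations [6]. These prescribe the links or the positions. Less is known when the task decides where the robots stand. Zhang *et al.* [2] proved that connectivity and robustness coincide for limited-range networks on a line that span more than three communication radii. Saldaña *et al.* [7] studied triangular networks, which reject one non-cooperative robot.

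The closest work is that of Saulnier *et al.* [8]. They proved that the planar Voronoi neighbor graph is $(2,2)$-robust and that adding two-hop links makes it $(3,3)$-robust, and they gave numerical evidence for further hops. The two-hop graph can already be complete. They close by asking how work should be partitioned redundantly, and how resilient Voronoi graphs can be built in a distributed way.

In this work, we show that partitioning the work redundantly is by itself enough to make the network resilient. It is well known that $k$-fold sensor coverage gives a $k$-connected network when the communication range is twice the sensing range [9]. We prove that it gives a $k$-*robust* network, for arbitrary closed regions in any connected environment, once there are at least $2k(1+\ln k)$ robots. For such teams, W-MSR needs no more coverage in the worst case than an algorithm that knows the whole graph. We then apply the theorem to Voronoi partitions, raising their order instead of adding hops. This gives resilience to any given number of non-cooperative robots, with linearly many links for planar teams in general position. The robots can compute their own neighbors even when the positions they are told are forged.

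## II. Background

Let $\mathcal G(\mathcal V,\mathcal E)$ be an undirected graph on $N$ robots, and let $\mathcal N_i$ be the set of neighbors of robot $i$. In W-MSR with parameter $F$, robot $i$ holds a value $c^{(i)}[t]$. It discards the $F$ largest received values above its own and the $F$ smallest below its own, or all of those on a side that has fewer than $F$. It then updates

$$c^{(i)}[t+1]=w_{ii}[t]\,c^{(i)}[t]+\sum_{j\text{ retained}}w_{ij}[t]\,c^{(j)}[t].$$

The weights sum to one and are at least a fixed $\alpha>0$. The team reaches *safe consensus* if all cooperative values converge to a common limit between the smallest and largest initial cooperative values.

**Definition 1 (robustness [1]).** For $\mathcal S\subseteq\mathcal V$, let $\mathcal X^r_{\mathcal S}=\{i\in\mathcal S:|\mathcal N_i\setminus\mathcal S|\ge r\}$. The graph is *$(r,s)$-robust* if all nonempty disjoint $\mathcal S_1,\mathcal S_2\subset\mathcal V$ satisfy at least one of

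$$\mathcal X^r_{\mathcal S_1}=\mathcal S_1,\qquad \mathcal X^r_{\mathcal S_2}=\mathcal S_2,\qquad |\mathcal X^r_{\mathcal S_1}|+|\mathcal X^r_{\mathcal S_2}|\ge s .$$

It is *$r$-robust* if it is $(r,1)$-robust, that is, if one of the two sets always contains a vertex with at least $r$ neighbors outside that set.

Adding edges preserves robustness. An $r$-robust graph is $r$-connected and has minimum degree at least $r$ [1].

In the *$F$-global* threat model there are at most $F$ non-cooperative robots, and at each step each sends the same value to all its neighbors. W-MSR then guarantees safe consensus exactly when the graph is $(F+1,F+1)$-robust. In the *$F$-local* model each cooperative robot has at most $F$ non-cooperative neighbors, which may send different values to different robots. Here $(2F+1)$-robustness is sufficient [1]. If the connectivity is at most $2F$, no deterministic algorithm guarantees even approximate agreement against $F$ robots of the latter kind [10].

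## III. Resilient Consensus for Coverage Graphs

In this section, we prove that redundant coverage implies robustness and state the sense in which the result is optimal.

**Definition 2 (coverage graph).** Let the environment $\Omega$ be a connected topological space, and give each robot $i$ a nonempty closed region $W_i\subseteq\Omega$. The *crew* of a location $x$ is $I(x)=\{i:x\in W_i\}$. The regions form a *$k$-fold cover* if $|I(x)|\ge k$ for all $x\in\Omega$. The *coverage graph* joins distinct robots $i,j$ when $W_i\cap W_j\neq\emptyset$.

Write $H_m=1+\frac12+\dots+\frac1m$ and set

$$n(1)=1,\qquad n(2)=2,\qquad n(k)=2(k-1)H_{k-2}\quad(k\ge3).$$

Then $k\le n(k)<2k(1+\ln k)$. For $k=3,4,5$, the condition $N>n(k)$ reads $N\ge5,10,15$.

**Theorem 1.** *The coverage graph of a $k$-fold cover by $N>n(k)$ robots is $k$-robust.*

The proof uses only a combinatorial trace of the cover. Call two $(k+1)$-cliques *adjacent* if they share $k$ vertices, as in clique percolation [11]. A graph is *$k$-chained* if it has a family $\mathcal T$ of $(k+1)$-cliques that covers $\mathcal V$ and is connected under adjacency. We will show that every $k$-chained graph with $N>n(k)$ is $k$-robust.

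**Lemma 1.** *For a $k$-fold cover with $N\ge k+1$, let $\mathcal T$ consist of all $(k+1)$-subsets of crews. Then the coverage graph is $k$-chained by $\mathcal T$, and every $k$-subset of a crew lies in a member of $\mathcal T$.*

*Proof.* Let $\mathcal K$ be the family of $k$-subsets of crews. Consider the equivalence relation on $\mathcal K$ generated by lying in a common member of $\mathcal T$. All $k$-subsets of one crew are equivalent, by exchanging one robot at a time. Each location therefore determines a class.

There are finitely many regions and they are closed, so $I(y)\subseteq I(x)$ for all $y$ near $x$. The class is thus locally constant. Since $\Omega$ is connected, $\mathcal K$ is a single class.

Every robot lies in a member of $\mathcal K$, and $N\ge k+1$, so $\mathcal K$ has at least two members. Hence each member of $\mathcal K$ lies in a member of $\mathcal T$, and $\mathcal T$ covers $\mathcal V$. Members of $\mathcal T$ containing the same $k$-set are equal or adjacent, so $\mathcal T$ is connected. ∎

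**Lemma 2.** *Let $\mathcal G$ be $k$-chained by $\mathcal T$, and let $\mathcal S\ne\emptyset$ satisfy $\mathcal X^k_{\mathcal S}=\emptyset$. Then every $T\in\mathcal T$ contains at least two vertices of $\mathcal S$.*

*Proof.* A vertex of $\mathcal S\cap T$ has $k$ neighbors in $T$, and at most $k-1$ of them are outside $\mathcal S$. So a member that meets $\mathcal S$ meets it at least twice, and every adjacent member then meets $\mathcal S$ as well. Some member meets $\mathcal S$, and $\mathcal T$ is connected. ∎

The main step below takes an extremal pair of sets and exchanges unions and intersections. This device is familiar from proofs of the Cauchy–Davenport theorem and from Hamidoune's isoperimetric method [12].

*Proof of Theorem 1.* By Lemma 1, the graph is $k$-chained by some $\mathcal T$. Suppose that $\mathcal S_1,\mathcal S_2$ are nonempty and disjoint, with $\mathcal X^k_{\mathcal S_1}=\mathcal X^k_{\mathcal S_2}=\emptyset$. Call their vertices *red* and *blue*, respectively, and call all other vertices *grey*. Thus a red vertex has at most $k-1$ non-red neighbors, and a blue vertex has at most $k-1$ non-blue neighbors.

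By Lemma 2, every $T\in\mathcal T$ has at least two red and two blue vertices. This is impossible for $k\le2$, so assume $k\ge3$. We show that $N\le n(k)$.

**1) An extremal pair.** Call an ordered pair $(A,B)$ of vertex sets *linked* if

- $A$ has no blue vertex and $B$ has no red vertex;
- every red vertex of $A$ is adjacent to every vertex of $B$;
- every blue vertex of $B$ is adjacent to every vertex of $A$.

A grey vertex may belong to both sets. Give red and blue vertices mass $1$, and grey vertices mass $\frac12$. The *weight* of $(A,B)$ is the mass of $A$ plus the mass of $B$. Say that $(A,B)$ *touches* $T\in\mathcal T$ if $A\cap T$ contains a red vertex and $B\cap T$ contains a blue vertex.

For $T\in\mathcal T$, put $A_T=T\setminus\mathcal S_2$ and $B_T=T\setminus\mathcal S_1$. The pair $(A_T,B_T)$ is linked, has weight $k+1$, and touches $T$. Among all linked pairs that touch at least one member of $\mathcal T$, fix one of maximum weight. Call it $(A,B)$, and call its weight $\mu$.

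**2) The extremal pair touches every clique in $\mathcal T$.** Suppose $(A,B)$ touches $T$, and consider

$$(A\cap A_T,\;B\cup B_T)\qquad\text{and}\qquad(A\cup A_T,\;B\cap B_T).$$

A red vertex of $A\cap A_T$ is adjacent to all of $B$ and all of $B_T$. A blue vertex of $B\cup B_T$ is adjacent to all of $A$ or to all of $A_T$, and hence to all of $A\cap A_T$. So the first pair is linked, and by symmetry so is the second. Both touch $T$.

Their weights add up to $\mu+k+1$. The second has weight at most $\mu$, so the first has weight at least $k+1$. Every grey vertex of $A\cap A_T$ also lies in $B_T$, so its two half-masses can be counted together in $|B\cup B_T|$. This gives

$$|A\cap T\cap\mathcal S_1|+|B\cup B_T|\ \ge\ k+1. \tag{1}$$

A red vertex of $A\cap T$ is adjacent to all of $B\cup B_T$, a set with no red vertex. Hence $|B\cup B_T|\le k-1$, and (1) shows that $A\cap T$ has at least two red vertices. Symmetrically, $B\cap T$ has at least two blue vertices.

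A member adjacent to $T$ omits only one vertex of $T$, so $(A,B)$ touches it too. Since $\mathcal T$ is connected, $(A,B)$ touches every member, and (1) holds for all $T\in\mathcal T$. We also have $|B|\ge2$. Finally, $|A|\le k-1$, because a blue vertex of $B$ is adjacent to all of $A$.

**3) Counting the vertices.** Order $\mathcal T$ as $T_1,T_2,\dots$ so that each member after the first is adjacent to an earlier one. Each later member then introduces at most one new vertex. List the non-red vertices, starting with the at most $k-1$ vertices of $B\cup B_{T_1}$ and continuing in order of first appearance.

Let $y$ be a non-red vertex outside $B\cup B_{T_1}$. Let $T$ be the first member containing $y$, and put $\ell=|B\cup B_T|$. The set $B\cup B_T$ consists of $y$ and vertices listed before $y$, and $\ell\ge|B|+1\ge3$.

For each red $u\in A\cap T$, let $\pi(u,y)$ be the rank of $y$, in list order, among the non-red neighbors of $u$. Since $u$ is adjacent to all of $B\cup B_T$,

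$$3\le\ell\le\pi(u,y)\le k-1 .$$

Let $y$ place a charge of $1/(k+1-\pi(u,y))$ on each such $u$. By (1) there are at least $k+1-\ell$ of them, and each charge is at least $1/(k+1-\ell)$. So $y$ places a total charge of at least $1$.

A fixed $u$ is charged at most once for each rank in $\{3,\dots,k-1\}$, so it receives at most $H_{k-2}-1$. At most $|A|\le k-1$ vertices receive charge. Therefore

$$|\mathcal V\setminus\mathcal S_1|\le(k-1)+(k-1)(H_{k-2}-1)=(k-1)H_{k-2}.$$

The same bound holds for $\mathcal V\setminus\mathcal S_2$. These two sets cover $\mathcal V$, so $N\le n(k)$, a contradiction. ∎

For the $F$-global model, a shorter argument works down to the smallest possible team.

**Theorem 2.** *For $F\ge1$, every $2F$-chained graph is $(F+1,F+1)$-robust. In particular, so is the coverage graph of a $2F$-fold cover by $N\ge2F+1$ robots.*

*Proof.* Suppose $\mathcal S_1,\mathcal S_2$ violate Definition 1 with $r=s=F+1$. Then the sets $C_a=\mathcal S_a\setminus\mathcal X^{F+1}_{\mathcal S_a}$ are nonempty, and $|\mathcal X^{F+1}_{\mathcal S_1}|+|\mathcal X^{F+1}_{\mathcal S_2}|\le F$. We may assume $|\mathcal X^{F+1}_{\mathcal S_2}|\le F-1$.

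A member of $\mathcal T$ that meets $C_a$ has at least $F+1$ of its $2F+1$ vertices in $\mathcal S_a$. A member that meets $C_2$ therefore meets it at least twice, so every adjacent member meets $C_2$. Thus all members have a majority in $\mathcal S_2$. But a member that meets $C_1$ has a majority in $\mathcal S_1$, a contradiction. ∎

**Corollary 1.** *On the coverage graph of a $k$-fold cover, W-MSR reaches safe consensus under the $F$-global model if $k\ge2F\ge2$ and $N\ge2F+1$. It does so under the $F$-local model if $k\ge2F+1$ and $N>n(2F+1)$.*

*Proof.* Combine Theorems 1 and 2 with the convergence results in Section II. ∎

The next theorem shows that these levels are optimal, and that the logarithm in $n(k)$ is needed.

**Theorem 3.**

*(a) For all $k\ge1$ and $N\ge k+2$, some $k$-fold cover by $N$ robots has a coverage graph of connectivity at most $k$. This graph is not $(k+1)$-robust, and for $k=2F-1$ it is not $(F+1,F+1)$-robust.*

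*(b) For every power of two $k\ge4$, some $k$-fold cover by $\frac k2(1+\log_2k)$ robots has a coverage graph that is not $k$-robust.*

The proof is in Appendix A. By part (a) and [10], $2F$-fold coverage does not suffice for any deterministic algorithm in the $F$-local model. By Corollary 1, one more layer suffices for W-MSR in large teams.

## IV. Examples

We give three applications. Two of them use the following way of making a cover.

Take a finite connected graph whose nodes carry sets of at least $k$ robots. Suppose every robot appears, and adjacent nodes share at least $k$ robots. Let $\Omega$ be this graph, with its edges drawn as segments. Let $W_i$ consist of the nodes carrying $i$ and the edges whose two ends both carry $i$. This is a $k$-fold cover, and two robots are neighbors exactly when some node carries both. We call it a *clique cover*.

### A. Distributed Sensing

Suppose each robot senses a closed ball of radius $\rho$ that meets a connected set $\Omega$, and communicates up to distance $2\rho$. Suppose also that every point of $\Omega$ is sensed by at least $k$ robots. The communication graph contains the coverage graph, so it is $k$-robust when $N>n(k)$. For such teams this strengthens the connectivity guarantee of [9]. Coverage by disks can be checked in polynomial time [13], so it provides an efficient certificate of robustness.

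### B. Triangulations and Chordal Networks

The $D$-simplices of a Delaunay triangulation in $\mathbb R^D$ are connected through their facets, so its graph is $D$-chained. It is therefore $D$-robust when $N>n(D)$. For $D=2$, Theorem 2 recovers the $(2,2)$-robustness theorem of [8]. For $D=3$, any five or more aerial robots in general position have a 3-robust Delaunay graph. They reject a 1-local threat with no added links.

Next let $\mathcal G$ be a $k$-connected chordal graph. Adjacent maximal cliques in a clique tree intersect in a separator [14], so they share at least $k$ vertices. The tree gives a clique cover with coverage graph $\mathcal G$. Hence *a chordal graph with $N>n(k)$ is $k$-robust if and only if it is $k$-connected*. This carries the equivalence of [2] from networks on a line to all chordal graphs, with a condition on size in place of the condition on span.

### C. Choosing a Communication Range

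Let $\mathcal G$ be connected, with minimum degree at least $k-1$ and $N>n(k)$. Assign to each edge the union of the closed neighborhoods of its ends. Any two robots in such a set are within three hops, and the sets of two incident edges share at least $k$ robots. This is a clique cover, so joining all robots within three hops gives a $k$-robust graph.

Now place $N>n(k)$ robots in any metric space. Let $\rho_0$ be the least communication range at which the network is connected and has minimum degree at least $k$. Both properties are necessary for $k$-robustness. The least range giving $k$-robustness therefore lies in $[\rho_0,3\rho_0]$, and $\rho_0$ is easy to compute.

## V. Resilient Consensus for Higher-Order Voronoi Graphs

Voronoi partitions supply a $k$-fold cover wherever the robots stand. Let $(\Omega,d)$ be a *geodesic* space, meaning that any two points are joined by a path whose length is their distance. An example is a connected polygonal floor plan with obstacles, under shortest-path distance.

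For a finite set $\mathcal P$ of robots at positions $p_i$, define

$$W_i^k(\mathcal P)=\{x\in\Omega:\text{ fewer than $k$ robots of $\mathcal P$ are strictly closer to $x$ than $i$ is}\}.$$

These regions are closed and satisfy $p_i\in W_i^k$. They form a $k$-fold cover when $|\mathcal P|\ge k$. The *order-$k$ Voronoi graph* $\mathcal G_k(\mathcal P)$ joins robots whose regions meet. We use two elementary facts.

**(V1)** Let $y$ lie on a shortest path from $p_i$ to $x$. A robot strictly closer than $i$ to $y$ is also strictly closer than $i$ to $x$, by the triangle inequality. In particular, $x\in W_i^k$ implies $y\in W_i^k$.

**(V2)** If $i$ and $j$ are neighbors, some point of $W_i^k\cap W_j^k$ is equidistant from them. Indeed, start at any common point and move along a shortest path toward the farther robot until the distances agree. By (V1) the point stays in that robot's region. An equidistant point lies in both regions or in neither.

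In the plane, $i$ and $j$ are thus neighbors exactly when some circle through them has at most $k-1$ robots in its interior. For robots in *general position*, with no three collinear and no four cocircular, $\mathcal G_1$ is the graph of [8]. More generally, $\mathcal G_k$ is the order-$(k-1)$ Delaunay graph, which has at most $3kN$ edges by a bound of Abellanas *et al.* [15].

**Theorem 4.**

*(a) In any geodesic space, $\mathcal G_k$ is $k$-robust if $N>n(k)$.*

*(b) Let $\Omega=\mathbb R^2$, and suppose the robots are at distinct positions, not all collinear. Then $\mathcal G_k$ is $(k+1)$-robust if $N>n(k+1)$. For $F\ge1$, the graph $\mathcal G_{2F-1}$ is $(F+1,F+1)$-robust if $N\ge2F+1$.*

*(c) For every $k$, there are arbitrarily large planar teams in general position for which $\mathcal G_k$ is not $(k+2)$-robust.*

*Proof.* Part (a) follows from Theorem 1, and part (c) is proved in Appendix B.

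For (b), let $N\ge k+2$ and put $\Sigma=\{x:|I(x)|\ge k+1\}$. The complement of $\Sigma$ is the disjoint union of the open convex cells

$$U_J=\{x: d(x,p_i)<d(x,p_j)\text{ for all } i\in J,\ j\notin J\},\qquad|J|=k.$$

Their boundaries lie in $\Sigma$. The half-planes defining $U_J$ have normals $p_j-p_i$, which span the plane because the robots are not collinear. A nonempty cell therefore contains no line, so its boundary is a nonempty connected polygonal curve.

Given two points of $\Sigma$, follow the segment between them, and replace each passage through a cell by a path along the boundary of that cell. This shows that $\Sigma$ is connected.

Each $W_i^k$ meets $\Sigma$: either $p_i\in\Sigma$, or $p_i$ lies in a cell $U_J$ with $i\in J$, and the boundary of that cell lies in $W_i^k$. The sets $W_i^k\cap\Sigma$ thus form a $(k+1)$-fold cover of $\Sigma$. Its coverage graph is a spanning subgraph of $\mathcal G_k$, and Theorems 1 and 2 apply. ∎

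Every $(k+1)$-robust graph has at least $(k+1)N/2$ edges. In general position, the planar graphs in (b) are therefore within a factor of six of the fewest possible links. For example, $\mathcal G_2$ rejects a 1-local threat for all $N\ge5$ using at most $6N$ links.

### A. Consensus with Forged Positions

In a distributed construction, the graph is computed from reported positions. A non-cooperative robot can then remove links by claiming to stand between other robots, and it can make a different claim to each of them.

Let $\mathcal H$ be the set of cooperative robots, which may move arbitrarily while keeping distinct positions. At each step, robot $i\in\mathcal H$ holds a finite *view* $\mathcal P_i$. The view consists of cooperative robots at their true positions, including $i$, together with *forged* entries whose positions and values are arbitrary. Views may differ between robots and between steps. Messages of cooperative robots cannot be altered or suppressed.

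Robot $i$ computes its region $W_i^k(\mathcal P_i)$ and its neighbors in $\mathcal G_k(\mathcal P_i)$. It then runs W-MSR with parameter $F$ on the values of these *computed neighbors*. We assume the following at every step.

**(A1)** The view contains every cooperative robot within distance $2R_i$ of $p_i$, where $R_i=\sup\{d(p_i,x):x\in W_i^k(\mathcal P_i)\}$.

**(A2)** At most $F$ computed neighbors of $i$ are forged.

Assumption (A1) is the usual stopping rule for computing a Voronoi region by enlarging the search radius [16]. A robot whose region is unbounded needs all cooperative positions. Assumption (A2) holds automatically if there are at most $F$ non-cooperative robots with one identity each, but it also allows many more.

**Lemma 3.** *Assume (A1), (A2) and $k>F$. For every $i\in\mathcal H$, we have $W_i^{k-F}(\mathcal H)\subseteq W_i^k(\mathcal P_i)$. Moreover, every neighbor of $i$ in $\mathcal G_{k-F}(\mathcal H)$ is a computed neighbor of $i$.*

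*Proof.* Write $W=W_i^k(\mathcal P_i)$, and suppose $x\in W_i^{k-F}(\mathcal H)\setminus W$. Let $y$ be the last point of $W$ on a shortest path from $p_i$ to $x$. At each later point, at least $k$ entries are strictly closer than $i$. These finite sets are nested by (V1). So there is one set $J$ of $k$ entries that are strictly closer than $i$ at all later points, including $x$.

By continuity, each $j\in J$ is at least as close to $y$ as $i$ is. Hence $y\in W_j^k(\mathcal P_i)$, and $j$ is a computed neighbor. By (A2), at least $k-F$ members of $J$ are cooperative. This contradicts $x\in W_i^{k-F}(\mathcal H)$ and proves the inclusion.

Now let $j$ be a neighbor of $i$ in $\mathcal G_{k-F}(\mathcal H)$, and take an equidistant point $x$ as in (V2). Then $x\in W$, so $d(p_i,p_j)\le2R_i$, and $j\in\mathcal P_i$ by (A1). Being equidistant, $x$ also lies in $W_j^k(\mathcal P_i)$. ∎

**Theorem 5.** *Let $F\ge1$ and $|\mathcal H|>n(F+1)$, and assume (A1) and (A2). The cooperative robots reach safe consensus in each of the following cases:*

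*(a) $\Omega$ is any geodesic space and $k\ge2F+1$;*

*(b) $\Omega=\mathbb R^2$, the cooperative robots are never all collinear, and $k\ge2F$.*

*Neither bound on $k$ can be lowered, even for arbitrarily large stationary teams with only $F$ non-cooperative robots in total.*

*Proof.* By Lemma 3 and Theorem 4, the computed links contain an $(F+1)$-robust graph on $\mathcal H$ at every step. We finish with the contraction argument of [1].

A value outside the current cooperative range is forged, so by (A2) it is discarded. The range therefore never expands. Let it be $[\underline c,\overline c]$ at time $t$, put $\varepsilon_j=\alpha^j(\overline c-\underline c)/2$, and define the disjoint sets

$$\mathcal S_1(j)=\{i\in\mathcal H:c^{(i)}[t+j]>\overline c-\varepsilon_j\},\qquad \mathcal S_2(j)=\{i\in\mathcal H:c^{(i)}[t+j]<\underline c+\varepsilon_j\}.$$

A robot whose update uses a value at most $\overline c-\varepsilon_j$ is outside $\mathcal S_1(j+1)$. This applies to every cooperative robot outside $\mathcal S_1(j)$, since it uses its own value. It also applies to a member of $\mathcal S_1(j)$ with $F+1$ cooperative neighbors outside that set, since it discards at most $F$ of them. The symmetric statements hold for $\mathcal S_2$.

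By robustness, the total size of the two sets falls at each step while both are nonempty. One of them is empty after $|\mathcal H|$ steps. The length of the range is then at most $1-\alpha^{|\mathcal H|}/2$ times its length at time $t$. Repeating this gives safe consensus. The counterexamples for smaller $k$ are in Appendix B. ∎

### B. Map Consensus

Saulnier *et al.* [8] point out that a robust graph does not help when too few robots have observed a location. The order-$(2F+1)$ partition provides both the observations and the links.

Let stationary robots sense a fixed occupancy map, without noise, on their computed regions. At each step they report every value they know. A robot that has no value for a location adopts one when $F+1$ computed neighbors report it in the same step. This is the certified propagation rule of [17].

**Corollary 2.** *In any geodesic space, let $k=2F+1$ and $|\mathcal H|\ge F+1$, and assume (A1) and (A2). Then every cooperative robot holds the exact map after at most $|\mathcal H|$ steps.*

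*Proof.* By (A2) and induction, no cooperative robot adopts a false value. Fix a location $x$. By Lemma 3, the whole crew of $x$ in the cover $\{W_i^{F+1}(\mathcal H)\}$ senses $x$.

Suppose the set $\mathcal S$ of cooperative robots with no value for $x$ is nonempty. Then $|\mathcal H|\ge F+2$, and Lemma 1 applies to this cover. It places $F+1$ members of the crew in one $(F+2)$-clique of $\mathcal T$, and that clique has at most one vertex in $\mathcal S$. By Lemma 2, some robot of $\mathcal S$ has $F+1$ informed neighbors in $\mathcal G_{F+1}(\mathcal H)$. They are computed neighbors by Lemma 3, so $\mathcal S$ shrinks at the next step. ∎

The sensing redundancy cannot be reduced. If only $2F$ robots observe a location and their reports split evenly, the other robots cannot tell which half is lying.

## VI. Conclusions

We proved that a $k$-fold closed cover of a connected environment by more than $n(k)$ robots has a $k$-robust coverage graph. The level $k$ is optimal, and the size threshold has the optimal order $k\log k$. A team of this size that maintains redundant coverage, and communicates wherever regions meet, needs no separate test for robustness. Higher-order Voronoi partitions provide such coverage for arbitrary positions, and we determined the least order at which W-MSR withstands forged positions.

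Several questions remain. The covers in Theorem 3(b) are built on trees, and a threshold linear in $k$ may hold for Euclidean Voronoi regions. We have not determined the least planar order for the $F$-global model with truthful positions, where Theorem 4 gives the upper bound $2F-1$. Finally, the proof of Theorem 5 gives only an exponential bound on the convergence time, and the geometry may allow a much better one.

## Appendix A. Proof of Theorem 3

**(a)** Let $\Omega=[k+1,N]$ and $W_i=[i,i+k]\cap\Omega$ for $1\le i\le N$. This is a $k$-fold cover, and $i,j$ are neighbors exactly when $|i-j|\le k$. Robot 1 has degree $k$, so the connectivity is at most $k$ and the graph is not $(k+1)$-robust.

For $k=2F-1$, take $\mathcal S_1=\{1,\dots,F\}$ and let $\mathcal S_2$ be its complement. Then $\mathcal X^{F+1}_{\mathcal S_2}=\emptyset$, and robot 1 has only $F$ neighbors outside $\mathcal S_1$. All three conditions of Definition 1 fail for $r=s=F+1$.

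**(b)** Write $k=2a$ with $a=2^m$. Take a set $R_0$ of $a$ red robots and a set $B_0$ of $a$ blue robots. Halve $R_0$ repeatedly to obtain a binary tree of *blocks* of sizes $2^m,2^{m-1},\dots,2$. For each block $J$, create a set $Z_J$ of $|J|/2$ new blue robots, and let the node $J$ carry

$$C_J=B_0\cup J\cup\bigcup_{\text{blocks }J'\supseteq J}Z_{J'} .$$

Build a second tree from $B_0$ in the same way, with the colors exchanged. Join both roots to a new parent node carrying $R_0\cup B_0$.

If $|J|=2^i$, the set $C_J\setminus Z_J$ has $a+2^i+(2^m-2^i)=k$ members, and the parent of $J$ carries all of them. We thus have a $k$-fold clique cover in the sense of Section IV. Each of the $m$ levels of each tree adds $a/2$ robots, so

$$N=a(m+2)=\tfrac k2(1+\log_2k).$$

The blue neighbors of $u\in R_0$ are the members of $B_0$ and of the sets $Z_J$ with $u\in J$. There are $a+(2^m-1)=k-1$ of them. Every other red robot has all its blue neighbors in $B_0$, so it has at most $a\le k-1$. The same holds with the colors exchanged. The two color classes show that the graph is not $k$-robust. ∎

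## Appendix B. Optimality in Theorems 4 and 5

**1) Two rings.** For $M\ge k+2$ and $0\le i,j<M$, place robots $a_i$ at radius 1 and angle $2\pi i/M$, and robots $b_j$ at radius 2 and angle $2\pi(j+\frac14)/M$. Measure angles in units of $2\pi/M$, and let $\delta$ be the angular distance between $a_i$ and $b_j$. Because of the offset $\frac14$, for each integer $0\le q<M$ every robot has exactly $q$ robots of the other ring within angular distance $q/2$.

Let $U$ be an open disk or half-plane with $a_i$ and $b_j$ on its boundary. If $U$ is a disk, its center is not the origin. So $U$ meets the two rings in open arcs, possibly empty, centered on a common direction. Let $\theta_a,\theta_b$ be the angular distances from that direction to $a_i,b_j$. The arcs have lengths $2\theta_a$ and $2\theta_b$, and an open arc of length $L$ contains at least $L-1$ robots. Hence

$$\#\{\text{ring robots in }U\}\ \ge\ 2\theta_a+2\theta_b-2\ \ge\ 2\delta-2. \tag{2}$$

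**2) Proof of Theorem 4(c).** If $\delta>(k+1)/2$, then by (2) every such $U$ contains at least $k$ robots, so $a_i$ and $b_j$ are not neighbors.

This remains true after any sufficiently small perturbation. Otherwise there would be perturbations tending to zero, each with a disk through the pair having at most $k-1$ robots inside. A subsequence of these disks converges to a disk or half-plane $U$ through the original pair. The $k$ or more robots in $U$ eventually lie inside the disks, a contradiction.

We may therefore put the robots in general position so that each has at most $k+1$ neighbors in the other ring. The two rings show that $\mathcal G_k$ is not $(k+2)$-robust. ∎

**3) Optimality in Theorem 5.** It is enough to split $\mathcal H$ into two groups so that each robot has at most $F$ computed neighbors in the other group. Start the groups at values 0 and 1, and let the non-cooperative robots echo each recipient's own value. W-MSR then discards every value from the other group, and no cooperative value ever changes. In both constructions below, each view consists of $\mathcal H$ and $F$ forged entries, so (A1) and (A2) hold.

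For (a), let $k\le2F$ and $\Omega=[-M,M]$. Put the cooperative robots at $\pm1,\dots,\pm M$ and the forged entries at distinct points of $(-1,1)$. By (V2), neighbors have at most $k-1$ entries between them. Each cooperative robot therefore has at most $\max(k-F,0)\le F$ cooperative neighbors on the other side of the origin.

For (b), let $k\le2F-1$ and let $\mathcal H$ be the two unperturbed rings. The non-cooperative robots tell each cooperative robot that they stand at distinct points within distance $\frac1{10}$ of the point at radius $\frac32$ on that robot's own ray.

Consider a circle through $a_i$ and $b_j$ with at most $k-1$ cooperative robots inside. By (2), $\theta_a+\theta_b\le(k+1)/2$. Equating the distances from its center to $a_i$ and $b_j$ shows that the center lies at distance

$$\frac{3}{4\cos(2\pi\theta_b/M)-2\cos(2\pi\theta_a/M)}$$

from the origin. As $M\to\infty$, this distance tends to $\frac32$, the radius tends to $\frac12$, and the direction of the center approaches the rays of both robots. The convergence is uniform over all such circles.

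For large $M$, the circle thus contains all $F$ forged entries in the view of either robot. By (2), a computed link between the rings then requires $2\delta-2\le k-1-F\le F-2$, that is, $\delta\le F/2$. Each robot has at most $F$ such neighbors. ∎
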